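# Minimax Estimation of a Function Together with Its Roughness

Claude

*Autonomous unpublished manuscript*

**Abstract**

From noisy equispaced samples of a periodic function in a Sobolev ball of order $m>1/2$, we seek one curve whose own integrated squared derivatives estimate the true ones at the minimax rates. Such curves exist, but in general they cannot attain Pinsker's constant. We find the exact constant which replaces it when the set of derivative orders is finite and avoids the threshold $(2m-1)/4$, or contains an interval above that threshold. A simple rule is optimal when all orders below $m$ are required.

**Key Words and Phrases.** Plug-in Estimates. Quadratic Functionals. Pinsker's Constant. Ellipsoids. Spectral Subtraction. Optimal Recovery.

## 1 Introduction

Let the data be

$$v_u=f(t_u)+\sigma z_u,\qquad u=1,\dots,n,$$

with $t_u=-\pi+2\pi u/n$, $\sigma$ known, and $z_u$ independent standard Gaussians. The function $f$ is periodic with mean zero. Write $f=\sum_i\theta_ie_i$, where $e_{2j-1}=\pi^{-1/2}\sin jt$ and $e_{2j}=\pi^{-1/2}\cos jt$, and let $\nu_i=\lceil i/2\rceil$ be the frequency of $e_i$. The *roughness* of real order $k\ge0$ is

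$$Q_k(f)=\sum_i\nu_i^{2k}\theta_i^2 .$$

For integer $k$ this is $\int_{-\pi}^{\pi}(f^{(k)})^2$. It is known in advance that $f\in\mathcal F_m=\{f:Q_m(f)\le1\}$, where $m>1/2$.

Two sharp theories apply to these data. The first concerns the curve, or its derivative of order $l<m$. The linear filter of Pinsker (1980) asymptotically attains the minimax risk

$$P_l(n)=\inf_{\hat f}\sup_{\mathcal F_m}E\,Q_l(\hat f-f);$$

see Nussbaum (1985) for sampled data. The second concerns the roughness of order $k<m$. Its minimax root mean squared error has order

$$\rho_k=n^{-1/2}+n^{-4(m-k)/(4m+1)} .$$

In the case where the second term dominates, Donoho and Nussbaum (1990) found the asymptotically minimax quadratic estimate, and remarked that its weights resemble Pinsker's.

A statistician who follows both theories reports a curve and a roughness, but the curve does not have the reported roughness. We ask whether the two answers can be made to agree, and at what cost.

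For $K\subset[0,m)$, call a sequence of estimates $\hat f$ *$K$-faithful* if

$$\sup_{\mathcal F_m}E\,(Q_k(\hat f)-Q_k(f))^2=O(\rho_k^2)\qquad\text{for each }k\in K .$$

Put

$$k_*=\frac{2m-1}{4},\qquad K_+=\{k\in K:k>k_*\},\qquad p=\frac{2m+1}{2m-2l}.$$

Let $\mathcal A$ consist of the finite sums $a(\xi)=\sum_{k\in K_+}\lambda_k\xi^{2k-2l}$, with real coefficients, which satisfy $a\le1$ on $(0,\infty)$. Define

$$\psi(a,u)=\frac{\big(1-\sqrt{a^2+(1-a)u}\,\big)_+^2}{1-a},\qquad I(a)=\int_0^\infty\xi^{2l}\,\psi\big(a(\xi),\xi^{2m-2l}\big)\,d\xi,$$

with $\psi(1,u)=0$, and set $I_K=\sup_{\mathcal A}I(a)$.

**Theorem 1** *Let $m>1/2$, $0\le l<m$ and $K\subset[0,m)$. Assume that either (i) $K$ is finite and $k_*\notin K$, or (ii) $K_+$ contains an interval of positive length. Put $\kappa=(I_K/I(0))^{1/p}$. Every $K$-faithful estimate obeys*

$$\sup_{\mathcal F_m}E\,Q_l(\hat f-f)\ \ge\ (\kappa+o(1))\,P_l(n),$$

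*and some $K$-faithful estimate attains equality. Moreover $1\le\kappa<2$, and:*

*(a) $\kappa=1$ if and only if $l\notin K_+$ and $K_+$ has at most one element on each side of $l$.*

*(b) If $K_+=\{l\}$, then*

$$\kappa^p=(2p-1)\sup_{0\le a<1}\ (1-a)^{-p}\int_a^1(w^2-a^2)^p\,\frac{dw}{w^2}.$$

*(c) In case (ii),*

$$\kappa^p=(2p-1)\int_0^1(2-3h+h^3)^p\,\frac{2h\,dh}{(1-h^2)^2}.$$

*This value is attained by an estimate which does not depend on $K$ or $l$, is faithful for all of $[0,m)$, and takes $O(n\log n)$ operations.*

We add three comments. First, the two theories can be incompatible. Take $m=2$ and $k=l=1$. Every estimate of $f'$ attaining Pinsker's constant, linear or not, misjudges $\int(f')^2$ by order at least $n^{-2/5}$ in the worst case, although $n^{-4/9}$ is possible. Numerical integration gives $\kappa\approx1.23$ for repairing this one functional and $\kappa\approx1.29$ for all orders. The constants in (b) and (c) tend to 2 as $l\uparrow m$.

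Second, the constant in (b) is unchanged if we insist that the curve have exactly the roughness given by the positive part of the Donoho–Nussbaum estimate. Third, the lower bound holds for every $K$. Assumptions (i) and (ii) are used for attainment.

For the rate $\rho_k$ see also Bickel and Ritov (1988) and Fan (1991). Later work on quadratic functionals, such as Efromovich and Low (1996) and Cai and Low (2005), estimates the functional separately from the curve. Goldstein and Messer (1992) obtain optimal rates by plugging in curves which may be undersmoothed. Bickel and Ritov (2003) ask for a rate-optimal curve which also estimates regular functionals efficiently. The conflict found here lies in the constant of the curve's risk, so a comparison of rates does not reveal it.

The closest ideas are Bayesian. Louis (1984) and Ghosh (1992) expand posterior means until they have the right dispersion. Blau and Michaeli (2018) show that reproducing a known prior at most doubles the Bayes risk, and Freirich, Michaeli and Meir (2021) compute the exact cost. The function $\phi_*$ of section 3 is the scalar Gaussian case of their formula. In our problem no prior is given, and the roughness must be right at every $f$, to the minimax precision.

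Our method follows Donoho and Nussbaum in passing to squared coefficients, where the roughness constraints become linear. The last section compares the result with optimal recovery, in which one curve serves for all functionals.

## 2 Plug-in Estimation of Quadratic Functionals

Until section 5 we work with the white noise model in sequence form:

$$y_i=\theta_i+\epsilon z_i,\quad i=1,2,\dots,\qquad\theta\in\Theta=\{\theta:Q_m(\theta)\le1\}.$$

Write $r_i=\nu_i^{2m}$. For $Q(\theta)=\sum q_i\theta_i^2$ with $q_i\ge0$, let $R^*(Q)$ be the minimax mean squared error over $\Theta$ among all measurable estimates. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the root mean square of a random variable. Constants $c,C$ do not depend on $\epsilon$, $\theta$ or $(q_i)$, and $\epsilon$ is taken sufficiently small.

Put

$$N=\epsilon^{-2/(2m+1)},\qquad L=\lceil\epsilon^{-2/(4m+1)}\rceil,\qquad J=L^2,\qquad\Delta_k=N^{2k-2m}=\epsilon^2N^{2k+1}.$$

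Pinsker's filter stops at a frequency of order $N$, and the Donoho–Nussbaum estimate at one of order $J$. Both $L/N$ and $N/J$ tend to zero as powers of $\epsilon$. Let $\Theta_J$ be the set of $\theta\in\Theta$ with $\theta_i=0$ for $i>2J$.

Divide the first $2J$ coordinates into blocks $B_b=\{i:(b-1)L<\nu_i\le bL\}$, $b=1,\dots,L$. The expected noise energy in a block is $\tau=2L\epsilon^2$. With $Y_b=\sum_{i\in B_b}y_i^2$, the difference $U_b=Y_b-\tau$ is unbiased for the signal energy in the block.

A curve cannot have negative energy, and replacing each $U_b$ by its positive part would accumulate too much bias. Instead we carry each deficit to the next block. Starting from $D_0=0$, define

$$X_b=(U_b-D_{b-1})_+,\qquad D_b=(D_{b-1}-U_b)_+,\qquad\hat\theta_i=\sqrt{X_b/Y_b}\;y_i\quad(i\in B_b),\tag{1}$$

and $\hat\theta_i=0$ for $i>2J$. Then

$$X_b=U_b+D_b-D_{b-1},\qquad0\le X_b\le Y_b .\tag{2}$$

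The rule combines spectral subtraction (Boll, 1979), blockwise filtering (Efromovich and Pinsker, 1984) and the queueing recursion of Lindley (1952). Proofs of all lemmas are in the appendix.

**Lemma 1** *For every $\theta$ and $b$, $\ \|\max_{j\le b}D_j\|\le8\epsilon^2\sqrt{bL}$. If $(q_i)$ is nonnegative and nondecreasing, then*

$$\Big\|Q(\hat\theta)-\sum_{i\le2J}q_i(y_i^2-\epsilon^2)\Big\|\le20\,L\epsilon^2q_{2J}.$$

We compare this with a lower bound of a familiar kind (Donoho and Nussbaum, 1990; Fan, 1991).

**Lemma 2** *For all nonnegative weights and every $j$,*

$$R^*(Q)\ge c\,\epsilon^4\sum_{i\le2J}q_i^2\qquad\text{and}\qquad R^*(Q)\ge c\,q_j^2\min(r_j^{-2},\,\epsilon^2/r_j).$$

*The first bound, and the second for $j\le2J$, hold already over $\Theta_J$.*

Call $Q$ *intermediate* if $q_i$ is nondecreasing and $q_i/r_i$ is nonincreasing. Each $Q_k$ with $0\le k<m$ is intermediate.

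**Theorem 2** *There are $C$ and $\epsilon_0$, depending only on $m$, such that for $\epsilon\le\epsilon_0$ and every intermediate $Q$, the estimate (1) satisfies*

$$\sup_\Theta E\,(Q(\hat\theta)-Q(\theta))^2\le C\,R^*(Q).$$

To prove this, put

$$M(Q)=J\epsilon^4q_{2J}^2+\epsilon^2\max_{i\le2J}q_i^2/r_i .$$

The truncated sum in Lemma 1 has variance $\sum_{i\le2J}q_i^2(2\epsilon^4+4\epsilon^2\theta_i^2)$. Its bias is at most $q_{2J}J^{-2m}Q_m(\theta)$ in size, and $J^{-2m}\le L\epsilon^2$. Hence

$$E\,(Q(\hat\theta)-Q(\theta))^2\le C\,M(Q)\qquad\text{whenever }Q_m(\theta)\le2.\tag{3}$$

In the other direction, $q_i\ge4^{-m}q_{2J}$ for $J<i\le2J$, and $\epsilon^2r_i\le1$ for $i\le2J$. So Lemma 2 bounds the minimax risk over $\Theta_J$ below by $cM(Q)$, and the theorem follows.

In particular $R^*(Q_k)\asymp\epsilon^2+J^{4k-4m}$, which has order $\rho_k^2$ when $\epsilon^2\asymp1/n$. Since $\Delta_{k_*}=\epsilon$, we obtain

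$$\rho_k=o(\Delta_k)\quad\text{if }k>k_*,\qquad\qquad\Delta_k=\epsilon N^{-2(k_*-k)}\quad\text{if }k<k_*.\tag{4}$$

This is the origin of the threshold in Theorem 1.

## 3 Minimax Weights under Roughness Constraints

Consider one coordinate with signal variance $s$ and noise variance 1. The nonnegative multiple of the observation which has variance $x$ has mean squared error

$$\Phi(x,s)=x-2\sqrt x\,g(s)+s,\qquad g(s)=s/\sqrt{1+s}.$$

This is convex in $x$. Attaching a multiplier $a<1$ to the excess energy $x-s$ gives

$$\phi_a(s)=\inf_{x\ge0}\{\Phi(x,s)-a(x-s)\}=(1+a)s-\frac{s^2}{(1-a)(1+s)}.$$

For $u>0$ put $\gamma=a^2+(1-a)u$. Then $(1-a)(\phi_a(s)-us)=s/(1+s)-\gamma s$. Maximizing over $s\ge0$, we find

$$\phi_a(s)\le us+\psi(a,u),\qquad\text{with equality at }s=(\gamma^{-1/2}-1)_+.\tag{5}$$

The infimum defining $\phi_a(s)$ is $-\infty$ for $a>1$. For $a=1$ it is $-\infty$ or $0$, according as $s>0$ or $s=0$, so the inequality in (5) persists.

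Note that $1-\gamma=(1-a)(1+a-u)$. Thus $\psi$ is continuous on $\{a\le1,\ u\ge0\}$, takes values in $[0,1]$, and vanishes when $a\le-1$ or $u\ge2$. These facts justify the uses of dominated convergence below.

The class $\mathcal A$ is invariant under dilation of $\xi$. For $\beta>0$ it follows that

$$\sup_{\mathcal A}\int_0^\infty\xi^{2l}\psi\big(a(\xi),\beta\xi^{2m-2l}\big)\,d\xi=\beta^{1-p}I_K.\tag{6}$$

The risk constant will turn out to be

$$V_K=\min_{\beta>0}\,(\beta+2\beta^{1-p}I_K)=\frac p{p-1}\big(2(p-1)I_K\big)^{1/p},\tag{7}$$

so that $\kappa=V_K/V_\emptyset$.

If the multiplier may be chosen freely, we get

$$\phi_*(s)=\sup_{a<1}\phi_a(s)=\Phi(s,s)=2s(1-h),\qquad h=\sqrt{s/(1+s)},$$

with the supremum attained at $a=1-h$ when $s>0$. Put

$$\psi_*(u)=\sup_a\psi(a,u)=\sup_s\{\phi_*(s)-us\},\qquad I_*=\int_0^\infty\xi^{2l}\psi_*(\xi^{2m-2l})\,d\xi .$$

For every $K$ we have $I(0)\le I_K\le I_*$.

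**Lemma 3** *If $K_+$ contains an interval of positive length, then $I_K=I_*$.*

**Lemma 4** *$I_K=I(0)$ if and only if $l\notin K_+$ and $K_+$ has at most one element on each side of $l$.*

To evaluate the integrals, let $\phi$ be smooth and concave with $\phi(0)=0$. Then $\sup_s\{\phi(s)-us\}=\int_0^\infty(\phi'(s)-u)_+ds$. Fubini's theorem and a change of scale give

$$\int_0^\infty\xi^{2l}\sup_s\{\phi(s)-\xi^{2m-2l}s\}\,d\xi=c_{l,m}\int_0^\infty\phi'(s)_+^p\,ds.\tag{8}$$

The derivatives we need are

$$\phi_a'(s)=\frac{(1+s)^{-2}-a^2}{1-a},\qquad\phi_*'(s)=2-3h+h^3=\frac{2+h}{(1+h)^2}\,\phi_0'(s).$$

Both decrease in $s$, and $\int(\phi_0')^p=1/(2p-1)$.

When $K_+=\{l\}$, the members of $\mathcal A$ are constants, and $|a|$ does at least as well as $a$ for $|a|<1$. The substitution $w=1/(1+s)$ in (8) gives formula (b). Lemma 3 and the substitution $s=h^2/(1-h^2)$ give formula (c). Lemma 4 is assertion (a). We have $\kappa<2$ because $\phi_*'<2\phi_0'$ for $s>0$. As $p\to\infty$, the ratio of the $L_p$ norms of $(\phi_a')_+$ and $\phi_0'$ tends to $1+a$ for $0\le a<1$. Hence the constants in (b) and (c) tend to 2.

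In case (ii), the spectrum maximizing $\phi_*(s)-\beta\xi^{2m-2l}s$ has filter weights $h$ determined by

$$\tfrac12(3h-h^3)=\big(1-\tfrac\beta2\,\xi^{2m-2l}\big)_+ .$$

The right side has the form of the Donoho–Nussbaum weights, with the cutoff moved to Pinsker's scale.

## 4 Attaining the Constant in White Noise

Put $\delta=L/N$, $\xi_b=b\delta$ and $\Lambda=\log N$. We modify (1) only on the window of blocks

$$W=\{b:\Lambda^{-1}\le\xi_b\le\Lambda\}.$$

For nonnegative $x=(x_b)_{b\in W}$, let $\hat\theta^x_i=\sqrt{\tau x_b/Y_b}\,y_i$ when $i\in B_b$ with $b\in W$, and let $\hat\theta^x_i=\hat\theta_i$ elsewhere. With $s_b=X_b/\tau$, the choice $x=s$ returns $\hat\theta$. Define the statistics

$$F(x)=2\delta\sum_W\xi_b^{2l}\,\Phi(x_b,s_b),\qquad H=2\delta\sum_W\xi_b^{2m}s_b .$$

**Lemma 5** *Let $x$ be a nonnegative statistic with*

$$\sum_Wx_b\le4\Lambda^{4l}\sum_Ws_b.\tag{9}$$

*Then, uniformly over $Q_m(\theta)\le2$,*

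$$\Big\|\delta\sum_W(x_b+s_b)\Big\|\le\Lambda^C,\qquad EH\le Q_m(\theta)+o(1),\qquad\frac{E\,Q_l(\hat\theta^x-\theta)}{\Delta_l}\le EF(x)+o(1).$$

In case (ii) take $x=s$. In case (i) let $x$ minimize $F$ over the nonnegative orthant, subject to $Q_k(\hat\theta^x)=Q_k(\hat\theta)$ for $k\in K_+$. These constraints are linear:

$$\sum_Ww_{kb}(x_b-s_b)=0,\qquad w_{kb}=\frac1{Y_b}\sum_{i\in B_b}\Big(\frac{\nu_i}N\Big)^{2k}y_i^2\ \in\ \big[(\xi_b-\delta)^{2k},\,\xi_b^{2k}\big].\tag{10}$$

The point $s$ is feasible, and $F$ is convex and continuous with compact level sets. So a minimizer exists; we take the one of least norm.

**Theorem 3** *Under (i) or (ii), with this choice of $x$, the following hold uniformly over $Q_m(\theta)\le2$. For each $k\in K$,*

$$E\,(Q_k(\hat\theta^x)-Q_k(\theta))^2=O(M(Q_k)),$$

*and for each fixed $\beta>0$,*

$$\Delta_l^{-1}E\,Q_l(\hat\theta^x-\theta)\le\beta\,Q_m(\theta)+2\beta^{1-p}I_K+o(1).\tag{11}$$

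In case (ii) the first assertion is (3). For the second,

$$F(s)=2\delta\sum_W\xi_b^{2l}\phi_*(s_b)\le\beta H+2\delta\sum_W\xi_b^{2l}\psi_*(\beta\xi_b^{2m-2l}).$$

The last term is a Riemann sum converging to $2\beta^{1-p}I_*$. Lemmas 3 and 5 give (11).

In case (i) we first check (9). Up to an additive constant, $F(x)$ is the squared distance from $(\sqrt{x_b})$ to $(g(s_b))$ in the norm with weights $2\delta\xi_b^{2l}$. We have $F(x)\le F(s)$ and $0\le g(s_b)\le\sqrt{s_b}$. The triangle inequality yields $\sum\xi_b^{2l}x_b\le4\sum\xi_b^{2l}s_b$, which implies (9).

For $k\in K_+$ the first assertion follows from (3) and the constraints. For $k<k_*$ it follows from (3), because Lemma 5 and (4) give

$$\|Q_k(\hat\theta^x)-Q_k(\hat\theta)\|\le(\Lambda N)^{2k}\,\tau\,\Big\|\sum_W(x_b+s_b)\Big\|\le\Lambda^C\Delta_k=o(\epsilon).$$

It remains to bound $F(x)$. The value of our program is a proper, convex, lower semicontinuous function of the right sides of the constraints. It therefore equals its biconjugate (Rockafellar, 1970, Theorem 12.2), so there is no duality gap:

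$$F(x)=\sup_\lambda\ 2\delta\sum_W\xi_b^{2l}\phi_{a_b}(s_b),\qquad a_b=\xi_b^{-2l}\sum_{k\in K_+}\lambda_kw_{kb}.$$

Only multipliers with all $a_b\le1$ matter. By (5), $F(x)\le\beta H+G_\epsilon$, where

$$G_\epsilon=\sup\ 2\delta\sum_W\xi_b^{2l}\psi(a_b,\beta\xi_b^{2m-2l}).$$

This supremum runs over all $\lambda$, and all numbers $w_{kb}$ in the intervals of (10), for which every $a_b\le1$. It is not random.

**Lemma 6** *If $K_+$ is finite, then $\limsup_{\epsilon\to0}G_\epsilon\le2\beta^{1-p}I_K$.*

With Lemma 5 this proves (11).

## 5 From White Noise to Sampled Data

Set $\epsilon^2=2\pi\sigma^2/n$, so that $J=o(n)$. For $i\le2J$ let

$$\tilde y_i=\frac{2\pi}n\sum_ue_i(t_u)v_u,\qquad\tilde\theta_i=E\tilde y_i,$$

and put $\tilde\theta_i=0$ for $i>2J$. By discrete orthogonality, the $\tilde y_i$ are independent $N(\tilde\theta_i,\epsilon^2)$. Our estimates use only $2J$ coordinates, so we apply them to $\tilde y$ and form $\hat f=\sum\hat\theta^x_ie_i$. For rule (1) this takes a fast Fourier transform and $O(J)$ further operations.

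Let $\theta^J$ be $\theta$ truncated after $2J$ coordinates.

**Lemma 7** *If $m>1/2$ and $f\in\mathcal F_m$, then $|\tilde\theta-\theta^J|\le Cn^{-m}$.*

Hence, uniformly over $\mathcal F_m$,

$$Q_m(\tilde\theta)^{1/2}\le1+C(J/n)^m=1+o(1),\qquad Q_l(\tilde\theta-\theta)\le CJ^{2l-2m}=o(\Delta_l).$$

For intermediate $Q$, Cauchy–Schwarz and $n^{-m}=o(\epsilon)$ give

$$|Q(\tilde\theta)-Q(\theta)|\le q_{2J}J^{-2m}+Cn^{-m}\max_{i\le2J}q_ir_i^{-1/2}\le C\,M(Q)^{1/2}.$$

Apply Theorem 3 at the point $\tilde\theta$, with the minimizing $\beta$ of (7). We conclude that $\hat f$ is $K$-faithful and

$$\sup_{\mathcal F_m}E\,Q_l(\hat f-f)\le(V_K+o(1))\,\Delta_l.\tag{12}$$

For $\theta\in\Theta_J$ we have $\tilde\theta=\theta$, and $(\tilde y_i)_{i\le2J}$ is sufficient. Any lower bound over $\Theta_J$ for randomized estimates in white noise therefore holds for sampled data. Thus Theorem 2 carries over, for large $n$, and $\rho_k$ is the minimax rate for every real $k\in[0,m)$.

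## 6 Optimality of the Constant

The lower bound needs less than faithfulness.

**Theorem 4** *Let $K\subset[0,m)$ be arbitrary, and let $\epsilon\to0$ along any sequence. Suppose that a possibly randomized estimate $\check\theta$ satisfies*

$$\sup_{\Theta_J}E\,|Q_k(\check\theta)-Q_k(\theta)|=o(\Delta_k)\qquad\text{for each }k\in K_+.\tag{13}$$

*Then $\ \liminf\Delta_l^{-1}\sup_{\Theta_J}E\,Q_l(\check\theta-\theta)\ge V_K$.*

As in Pinsker's argument we use a Gaussian prior. Condition (13) allows us to subtract multiples of the roughness errors from the loss before minimizing.

**Lemma 8** *Assume (13). Let $a\in\mathcal A$ have $\sup a<1$. Let $s(\xi)\ge0$ be bounded and piecewise continuous, with compact support in $(0,\infty)$ and $2\int\xi^{2m}s<1$. Then the lower limit in Theorem 4 is at least*

$$2\int\xi^{2l}\phi_{a(\xi)}(s(\xi))\,d\xi .$$

Fix $a_0\in\mathcal A$ with $I(a_0)>0$, and a small $\eta>0$. Put $a=(1-\eta)a_0$. For $\xi\ge\eta$ let $s(\xi)$ give equality in (5) at $u=\xi^{2m-2l}$, and put $s(\xi)=0$ for $\xi<\eta$. With $G=2\int\xi^{2m}s$ we have

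$$2\int\xi^{2l}\phi_a(s)=G+2I_\eta,\qquad I_\eta=\int_\eta^\infty\xi^{2l}\psi\big(a(\xi),\xi^{2m-2l}\big)\,d\xi .$$

As $\eta\to0$, $I_\eta\to I(a_0)$. In particular $G>0$ for small $\eta$.

Apply Lemma 8 to the dilates $a(\xi/d)$ and $s(\xi/d)$, and let $d\uparrow G^{-1/(2m+1)}$. The resulting bound is

$$G^{-(2l+1)/(2m+1)}(G+2I_\eta)=\beta+2\beta^{1-p}I_\eta,\qquad\beta=G^{1/p}.$$

This is at least the minimum of the right side over $\beta>0$. Let $\eta\to0$ and take the supremum over $a_0$. By (7), Theorem 4 follows.

We can now complete the proof of Theorem 1. By (4), a $K$-faithful estimate satisfies (13). Theorem 4 and (12) show that $V_K$ is the exact constant among such estimates. The case $K=\emptyset$ is Pinsker's result $P_l(n)\sim V_\emptyset\Delta_l$, and $\kappa=V_K/V_\emptyset$ was evaluated in section 3.

**Corollary** *Let $m>1/2$ and $k_*<k=l<m$, and let $\kappa>1$ be the constant of Theorem 1(b).*

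*(1) If $\sup_{\mathcal F_m}E\,Q_k(\hat f-f)\sim P_k(n)$, then*

$$\liminf_{n\to\infty}\ n^{2(m-k)/(2m+1)}\sup_{\mathcal F_m}E\,|Q_k(\hat f)-Q_k(f)|>0 .$$

*(2) Let $T\ge0$ be any estimate of $Q_k(f)$ with worst-case mean squared error $O(\rho_k^2)$. Among curves satisfying $Q_k(\hat f)=T$ identically, the minimax risk for the loss $Q_k(\hat f-f)$ is $(\kappa+o(1))P_k(n)$.*

If (1) failed along a subsequence, Theorem 4 would be contradicted there. The lower bound in (2) is also Theorem 4.

For the upper bound, take the $\{k\}$-faithful estimate $\hat f$ in (12) and multiply it by $(T/Q_k(\hat f))^{1/2}$. If $\hat f=0$, use $T^{1/2}e_1$. The squared $Q_k$-distance moved is

$$\big(T^{1/2}-Q_k(\hat f)^{1/2}\big)^2\le|T-Q_k(\hat f)|,$$

whose expectation is $O(\rho_k)=o(\Delta_k)$.

## 7 Comparison: Interpolatory Algorithms

Suppose that $y=\theta+w$, where $\theta\in\Theta$ and the error is deterministic, with $|w|\le\eta$. For a functional $Q$ let

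$$\Omega(d)=\sup\{|Q(\theta)-Q(\theta')|:\ \theta,\theta'\in\Theta,\ |\theta-\theta'|\le d\}.$$

No method has worst-case error below $\Omega(2\eta)/2$. An *interpolatory algorithm* picks any point of $\Theta$ within $\eta$ of $y$, and plugging in that point gives error at most $\Omega(2\eta)$; see Micchelli and Rivlin (1977). One curve is thus within a factor 2 of optimal for every functional.

Donoho and Nussbaum showed that random noise can make a single quadratic functional harder than deterministic noise does. Theorem 2 shows that an analogue of the interpolatory algorithm nevertheless survives for intermediate functionals. It does not survive when the monotonicity of the weights is dropped.

**Theorem 5** *In the white noise model, let $Q$ range over all nonzero functionals $\sum q_i\theta_i^2$ with $q_i\ge0$ and $\sup q_i/r_i<\infty$. Then, as $\epsilon\to0$,*

$$\inf_{\check\theta}\ \sup_Q\ \frac{\sup_\Theta E\,(Q(\check\theta)-Q(\theta))^2}{R^*(Q)}\ \asymp\ N=\epsilon^{-2/(2m+1)} .$$

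The upper bound is supplied by a projection estimate.

**Lemma 9** *For $\check\theta_i=y_i1\{\nu_i\le N\}$, each ratio in Theorem 5 is at most $CN$.*

For the lower bound, suppose that all the ratios are at most $\Gamma$. Let $d=\lfloor N/4\rfloor$. For $d<i\le2d$, draw the $\theta_i$ independently from $\{0,\epsilon,2\epsilon\}$ with probabilities $0.49$, $0.5$, $0.01$. Set the other coordinates to zero. Then $\theta\in\Theta$.

Split these $d$ indices into $A=\{i:\theta_i=\epsilon\}$ and its complement $A'$. Let $Q_A$ and $Q_{A'}$ be the corresponding sums of squares. The posterior odds that $i\in A$ equal

$$\frac{0.5}{0.49\,e^{1/2-y_i/\epsilon}+0.01\,e^{y_i/\epsilon-3/2}}\ \le\ \frac{0.5\,e^{1/2}}{0.14}\ <\ 6,$$

by the arithmetic–geometric mean inequality. Therefore

$$EQ_A(\check\theta)-6\,EQ_{A'}(\check\theta)\le0,\qquad\text{whereas}\qquad EQ_A(\theta)-6\,EQ_{A'}(\theta)=0.26\,d\epsilon^2 .$$

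On these indices $1/r_i\le CN\epsilon^2$. So for any fixed subset of them, the unbiased estimate shows that the sum of squares has minimax risk at most $CN\epsilon^4$. Conditioning on $\theta$, we get $0.26\,d\epsilon^2\le7\epsilon^2\sqrt{C\Gamma N}$. Hence $\Gamma\ge cN$.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 1

Let $S_b=U_1+\dots+U_b$ and $S_0=0$. By induction, $D_b=\max_{0\le j\le b}(S_j-S_b)$. Thus $\max_{j\le b}D_j$ is a nonincreasing function of each of the independent variables $U_j$. A noncentral chi-squared variable is stochastically larger than a central one, so it suffices to take $\theta=0$. Then $(S_j)$ is a martingale with $\|S_b\|=2\epsilon^2\sqrt{bL}$. Since $\max_{j\le b}D_j\le2\max_{j\le b}|S_j|$, Doob's inequality gives the first claim.

For the second, put $T_j=\sum_{i\le j}(\hat\theta_i^2-y_i^2+\epsilon^2)$. By (2), $T_j=D_b$ at the end of block $b$, and each increment of $T_j$ is at most $\epsilon^2$. Hence

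$$D_b-\tau\le T_j\le D_{b-1}+\tau,\qquad j\in B_b,$$

and $\|\max_{j\le2J}|T_j|\,\|\le10L\epsilon^2$. Summation by parts gives

$$\Big|\sum_{i\le2J}q_i(T_i-T_{i-1})\Big|\le2q_{2J}\max_{j\le2J}|T_j| .$$

### 8.2 Proof of Lemma 2

Suppose that $Q$ takes the constant values $Q^0,Q^1$ under two priors, whose marginal laws for the data are $P^0,P^1$. Suppose also that $E^0(dP^1/dP^0)^2\le e$. If an estimate $T$ has risk at most $R$, Cauchy–Schwarz gives

$$|Q^1-Q^0|\le E^1|T-Q^1|+E^1|T-Q^0|\le(1+\sqrt e)\sqrt R .$$

For the first bound, put $S^2=\sum_{i\le2J}q_i^2$ and assume $S>0$. Compare the point $0$ with the prior having independent random signs and $\theta_i^2=c\epsilon^2q_i/S$ for $i\le2J$. Then

$$Q_m(\theta)\le c\epsilon^2\Big(\sum_{i\le2J}r_i^2\Big)^{1/2}\le\sqrt2\,c\,\epsilon^2L^{4m+1}\le1$$

for small $c$. Also $Q(\theta)=c\epsilon^2S$. The likelihood ratio has second moment $\prod\cosh(\theta_i^2/\epsilon^2)\le e^{c^2/2}$.

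For the second bound, compare the two points supported on coordinate $j$ with values $r_j^{-1/2}$ and $(r_j^{-1/2}-\epsilon)_+$. The second moment is at most $e$, and the values of $Q$ differ by at least $q_jr_j^{-1/2}\min(\epsilon,r_j^{-1/2})$.

### 8.3 Proof of Lemma 3

Let $[k_1,k_2]\subset K_+$ with $k_1<k_2$, and put $w(\xi)=\xi^{2k_1}+\xi^{2k_2}$. We claim that the functions $\xi^{2k}/w$, $k_1<k<k_2$, span a dense subspace of $C_0(0,\infty)$.

Indeed, suppose a finite signed measure $\mu$ annihilates them. The function $\int\xi^{2\zeta}w^{-1}d\mu$ is analytic in the strip $k_1<\operatorname{Re}\zeta<k_2$ and vanishes at its real points. It therefore vanishes on a vertical line. Uniqueness of Fourier transforms, in the variable $\log\xi$, gives $\mu=0$.

Now let $\alpha\le1$ be continuous with compact support in $(0,\infty)$. For $\eta>0$ choose a combination $P$ of the powers $\xi^{2k}$ with $|P-\xi^{2l}\alpha|\le\eta w$. The function $a=\xi^{-2l}(P-\eta w)$ is at most $\alpha$, so it belongs to $\mathcal A$. It tends to $\alpha$ pointwise as $\eta\to0$. Hence $I_K\ge I(\alpha)$.

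On the interval where $0<\xi^{2m-2l}<2$, let $h(\xi)\in(0,1)$ solve $2-3h+h^3=\xi^{2m-2l}$. The continuous function $1-h$ attains the supremum defining $\psi_*$ there, and $\psi_*$ vanishes for larger $\xi$. Letting $\alpha\to1-h$ pointwise on this interval gives $I_K\ge I_*$.

### 8.4 Proof of Lemma 4

Suppose the stated condition holds. A member of $\mathcal A$ then has no constant term, at most one negative power and at most one positive power. Being bounded above, it has nonpositive coefficients, so $a\le0$. Now $\phi_a(s)$ is concave in $a$, with derivative $s/(1+s)\ge0$ at $a=0$. Thus $\phi_a\le\phi_0$ for $a\le0$, and (5) gives $I(a)\le I(0)$.

For the converse, we note that $\psi$ is Lipschitz in $a\le1/2$, uniformly in $u$. Indeed, where $0<\gamma\le1$,

$$|\partial_a\sqrt\gamma\,|=\frac{|2a-u|}{2\sqrt\gamma}\le2,$$

because $|a|\le\sqrt\gamma$ and $u\le2\gamma$. Also $\partial_a\psi(0,u)=(1-\sqrt u)_+$ for $u>0$. So if $a$ is a combination of the permitted powers which is bounded above, then $\eta a\in\mathcal A$ for small $\eta>0$, and

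$$\lim_{\eta\downarrow0}\frac{I(\eta a)-I(0)}\eta=\int_0^1\xi^{2l}a(\xi)(1-\xi^{m-l})\,d\xi .$$

It suffices to make this positive. If $l\in K_+$, take $a=1$. If $k',k''\in K_+$ lie on the same side of $l$, with $k''$ farther away, take $a=\xi^{2k'-2l}-c\,\xi^{2k''-2l}$. This is bounded above for every $c>0$, and the integral is positive for small $c$.

### 8.5 Proof of Lemma 5

*Below the window.* The squared distance from $\hat\theta$ to $y$ on block $b$ is

$$(\sqrt{Y_b}-\sqrt{X_b})^2\le Y_b-X_b=\tau+D_{b-1}-D_b .$$

Summed over the blocks with $\xi_b<1/\Lambda$, this is at most $2\epsilon^2N/\Lambda$. The expected noise energy there has the same bound. These blocks therefore contribute at most $8\Lambda^{-2l-1}\Delta_l$ to the risk.

*Above the window.* Let $q_i=\nu_i^{2l}$ on all coordinates beyond $W$, and $q_i=0$ otherwise. Those coordinates have $\nu_i\ge\Lambda N/2$, so $Q(\theta)=o(\Delta_l)$. The weights are nondecreasing, and Lemma 1 gives

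$$EQ(\hat\theta)\le Q(\theta)+20L\epsilon^2J^{2l}=Q(\theta)+O(J^{2l-2m})=o(\Delta_l).$$

So these coordinates also contribute $o(\Delta_l)$.

*Inside the window.* Write $\theta_{(b)},y_{(b)},z_{(b)}$ for restrictions to $B_b$, and put $s_b^0=|\theta_{(b)}|^2/\tau$. All frequencies in the window exceed $N/(2\Lambda)$, and $\tau=2\delta N^{-2m}$. Hence

$$\delta\sum_W(1+s_b^0)\le\Lambda+(2\Lambda)^{2m}.\tag{14}$$

Let $\eta=1/L+\Lambda N/J$, which tends to zero faster than any power of $1/\Lambda$. We have $E(U_b/\tau-s_b^0)^2=(1+2s_b^0)/L$. By (2) and Lemma 1,

$$E(s_b-s_b^0)^2\le C\eta\,(1+s_b^0),\qquad b\in W.\tag{15}$$

It follows that

$$\delta\sum_W\|s_b-s_b^0\|\le\Lambda^C\sqrt\eta.\tag{16}$$

Together with (9) and (14), this proves the first claim. The second follows from (16), because $bL/\nu_i\to1$ uniformly for $i\in B_b$, $b\in W$.

For the third, put $\alpha_b=\langle y_{(b)},\theta_{(b)}\rangle/\sqrt{\tau Y_b}$. The squared error of $\hat\theta^x$ on block $b$ is

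$$\tau\,(x_b-2\sqrt{x_b}\,\alpha_b+s_b^0).$$

We must compare $\alpha_b$ with $g(s_b)$. Let $\zeta_b=\epsilon\langle z_{(b)},\theta_{(b)}\rangle/\tau$, so that $E\zeta_b^2=s_b^0/(2L)$. Then

$$(\alpha_b-g(s_b^0))\sqrt{1+s_b^0}=\alpha_b\Big(\sqrt{1+s_b^0}-\sqrt{1+U_b/\tau}\Big)+\zeta_b .$$

Since $\alpha_b^2\le s_b^0$, the right side is at most $|U_b/\tau-s_b^0|+|\zeta_b|$ in size. Thus $E(\alpha_b-g(s_b^0))^2\le C/L$.

Next, in the identity

$$g(s)-g(s^0)=\frac{s-s^0}{\sqrt{1+s^0}}+s\Big(\frac1{\sqrt{1+s}}-\frac1{\sqrt{1+s^0}}\Big),$$

the second term is no larger in size than the first. With (15), we obtain $E(\alpha_b-g(s_b))^2\le C\eta$.

On block $b$ we have $\nu_i^{2l}\tau\le2\delta\xi_b^{2l}\Delta_l$. Hence the risk inside the window, divided by $\Delta_l$, exceeds $EF(x)$ by at most

$$2\Lambda^{2l}\,E\,\delta\sum_W\big(2\sqrt{x_b}\,|\alpha_b-g(s_b)|+|s_b-s_b^0|\big).$$

By Cauchy–Schwarz, the first claim and (16), this is at most $\Lambda^C\sqrt\eta=o(1)$.

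### 8.6 Proof of Lemma 6

Take a sequence $\epsilon\to0$ realizing the upper limit, and nearly maximizing $\lambda^\epsilon$ and $w^\epsilon_{kb}$. Let $a^\epsilon$ be the step function equal to $a_b$ on $(\xi_b-\delta,\xi_b]$, $b\in W$. Each $\xi>0$ is eventually in its domain. After passing to a subsequence, there are two cases.

If $\lambda^\epsilon\to\lambda$, then $a^\epsilon\to a=\sum\lambda_k\xi^{2k-2l}$ pointwise. Hence $a\le1$ and $a\in\mathcal A$. Dominated convergence and (6) give the bound.

If $|\lambda^\epsilon|\to\infty$ and $\lambda^\epsilon/|\lambda^\epsilon|$ converges, then $a^\epsilon/|\lambda^\epsilon|$ tends pointwise to a nonzero combination of distinct powers. Such a function has isolated zeros. So $|a^\epsilon|\to\infty$ almost everywhere, and the sums tend to zero by dominated convergence.

### 8.7 Proof of Lemma 7

Let $c_j$ be the complex Fourier coefficients of $f$, and $\tilde c_j$ their discrete counterparts. The Fourier series converges absolutely because $m>1/2$. For $|j|<n/2$ we have $\tilde c_j-c_j=\sum_{d\ne0}\pm c_{j+dn}$. By Cauchy–Schwarz,

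$$|\tilde c_j-c_j|^2\le Cn^{-2m}\sum_{d\ne0}|j+dn|^{2m}|c_{j+dn}|^2 .$$

Sum over $1\le|j|\le J$. Each frequency occurs at most once on the right, so the total is at most $Cn^{-2m}Q_m(f)$.

### 8.8 Proof of Lemma 8

We may assume that the risks are finite. Write $a=\sum\lambda_k\xi^{2k-2l}$, $a_i=a(\nu_i/N)$ and $s_i=s(\nu_i/N)$. Draw the $\theta_i$ independently from $N(0,\epsilon^2s_i)$. The set $S=\{i:s_i>0\}$ has $O(N)$ elements, all with $\nu_i\asymp N$. By Chebyshev's inequality, $Q_m(\theta)\to2\int\xi^{2m}s<1$ in probability. Thus $P(\theta\in\Theta_J)\to1$.

On this event consider

$$T=Q_l(\check\theta-\theta)-\sum_k\lambda_kN^{2l-2k}\big(Q_k(\check\theta)-Q_k(\theta)\big)=\sum_i\nu_i^{2l}\big[(\check\theta_i-\theta_i)^2-a_i(\check\theta_i^2-\theta_i^2)\big].$$

Since $N^{2l-2k}\Delta_k=\Delta_l$, condition (13) gives $T=Q_l(\check\theta-\theta)+o_P(\Delta_l)$.

For $i\notin S$ the bracket is $(1-a_i)\check\theta_i^2\ge0$. For $i\in S$ put

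$$\mu_i=\frac{s_i}{1+s_i}\,y_i,\qquad d_i=\check\theta_i-\frac{\mu_i}{1-a_i}.$$

The bracket then equals

$$(1-a_i)d_i^2-2d_i(\theta_i-\mu_i)+\zeta_i,\qquad\zeta_i=(1+a_i)\theta_i^2+\frac{\mu_i^2-2\mu_i\theta_i}{1-a_i}.$$

The $\zeta_i$ are independent, with means $\epsilon^2\phi_{a_i}(s_i)$ and variances $O(\epsilon^4)$. Hence, in probability,

$$\Delta_l^{-1}\sum_S\nu_i^{2l}\zeta_i\ \longrightarrow\ V=2\int\xi^{2l}\phi_{a(\xi)}(s(\xi))\,d\xi .$$

Put $G=\sum_S\nu_i^{2l}d_i^2$. Given the data and any randomization, the $\theta_i-\mu_i$ are independent centered Gaussians with variance at most $\epsilon^2$. So $\sum_S\nu_i^{2l}d_i(\theta_i-\mu_i)$ is conditionally a centered Gaussian with variance at most $CG\Delta_l/N$. Because $\sup a<1$, the terms involving $d_i$ sum to at least

$$cG-C|Z|\sqrt{G\Delta_l/N}\ \ge\ -C'Z^2\Delta_l/N,$$

where $Z$ is standard Gaussian.

Therefore, for every $\eta>0$, the probability that $\theta\in\Theta_J$ and $Q_l(\check\theta-\theta)\ge(V-\eta)\Delta_l$ tends to one. The loss is nonnegative, so the worst-case risk over $\Theta_J$ is at least $(V-o(1))\Delta_l$.

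### 8.9 Proof of Lemma 9

The bias of $Q(\check\theta)$ is $\epsilon^2\sum_{\nu_i\le N}q_i-\sum_{\nu_i>N}q_i\theta_i^2$. Apply Cauchy–Schwarz to the first sum and add the variance. The risk over $\Theta$ is then at most a constant times

$$N\epsilon^4\sum_{\nu_i\le N}q_i^2+\max_{\nu_i\le N}\frac{\epsilon^2q_i^2}{r_i}+\sup_{\nu_i>N}\frac{q_i^2}{r_i^2}.$$

We have $1/r_i\ge N\epsilon^2$ for $\nu_i\le N$, and $1/r_i\le N\epsilon^2$ for $\nu_i>N$. By Lemma 2, each of the three terms is at most $CN\,R^*(Q)$.
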